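\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{rem*}{Remark}

\newcommand{\Mf}{M_{\mathrm f}}
\newcommand{\Mr}{M_{\mathrm r}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof that string stability of agents with two integrators needs symmetric positional coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of identical linear agents that keep a constant spacing by reacting to both nearest neighbours. Martinec, Herman and \v{S}ebek showed that, with two integrators in the open loop, asymmetric positional coupling makes such a chain locally string unstable. We derive their theorem from one identity: the Cayley transforms of the two wave transfer functions add up to twice the square root that occurs in both of them. If neither wave is amplified, this root has a nonnegative real part in the right half-plane. Asymmetric coupling gives it a double pole at the origin, which rules this out. The proof needs no series expansion, and it covers two or more integrators and nonzero positional gains of either sign.
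\end{abstract}

\section{Introduction}

A disturbance can grow as it passes along a vehicular platoon, even when every vehicle is well controlled. This effect, string instability, is hard to avoid if the vehicles keep a constant spacing and have two integrators in the open loop. It always occurs when identical linear vehicles react only to their predecessors \cite{Seiler}. It also occurs when the rear controller is the front controller multiplied by a constant between zero and one \cite{Fiedler}.

The front and rear controllers may also differ in more than a constant factor. For rings of second-order \cite{Cantos} and third-order \cite{Transients} agents, stability at all sizes requires equal weights on the front and rear position errors. Martinec, Herman and \v{S}ebek obtained the corresponding statement for path graphs and agents of arbitrary order. They describe the forward and backward waves by transfer functions $G_+$ and $G_-$. Their main result \cite[Theorem~3]{MHS} says that, with two integrators and unequal positional gains, these functions cannot both be stable with norm at most one.

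The proof in \cite{MHS} splits the frequency response into real and imaginary parts, applies the formula for the real part of a complex square root, removes the radicals by squaring, and inserts four Taylor series into the resulting inequality. It is carried out for positive gains. The shortest earlier argument known to us is that of Farnam and Sarlette \cite[Lemma~1]{FS}, who expand the square root directly, for double integrators under PD control with positive gains. Both arguments single out the wave transfer function that tends to one and then compute its deviation from one to second order in the frequency.

In this paper, we replace these computations by an exact identity for the two waves together. A leading-order limit then decides the matter, and there is no need to find out which wave grows or which branch of the root is in force at low frequencies. The entire proof consists of Lemma~\ref{lem:id} and the paragraph following Theorem~\ref{thm:main}. Section~\ref{sec:string} is a supplement that recovers the consequence for finite platoons.

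The tools come from classical network theory. The Cayley transform $(1+z)/(1-z)$ turns a reflection coefficient into an impedance, and the phase argument that forbids a multiple pole of a positive-real function on the imaginary axis goes back to Brune \cite{Brune}. Impedance and scattering descriptions have been applied to chains in \cite{YS} and \cite{Hurak}. Our contribution is the observation that the theorem of \cite{MHS} reduces to this phase argument.

\section{Mathematical preliminaries}

We use the model of \cite{MHS}. Agent $0$ is an externally driven leader, and the positions of agents $n=1,\dots,N-1$ obey
\begin{equation}\label{eq:model}
X_n=\Mf(X_{n-1}-X_n)+\Mr(X_{n+1}-X_n).
\end{equation}
The real rational functions $\Mf(s)$ and $\Mr(s)$ are the open loops formed by the plant with the front and rear controller. In a \emph{path graph}, the last agent obeys $X_N=\Mf(X_{N-1}-X_N)$. In a \emph{generalized path graph}, it is connected to further agents.

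\begin{assumption}\label{as:1}
In all that follows, $\Mf$ and $\Mr$ are proper, each has exactly $p$ poles at the origin (integrators), and neither has any other pole or any zero in $\re s\ge0$.
\end{assumption}

The \emph{positional gains} are the nonzero real numbers
\begin{equation}\label{eq:gains}
a=\lim_{s\to0}s^p\Mf(s),\qquad b=\lim_{s\to0}s^p\Mr(s).
\end{equation}

\begin{defn}
The positional coupling is \emph{symmetric} if $a=b$ and \emph{asymmetric} if $a\ne b$.
\end{defn}

We write $\|G\|_\infty=\sup_{\re s>0}|G(s)|$ and abbreviate
\[
S=1+\Mf+\Mr,\qquad D=\Mf-\Mr .
\]

\section{Wave transfer functions}

\subsection{The forward and backward waves}

A geometric sequence $X_n=z^n$ satisfies \eqref{eq:model} when
\begin{equation}\label{eq:char}
\Mr z^2-Sz+\Mf=0.
\end{equation}
Let $R$ be a square root of the discriminant,
\begin{equation}\label{eq:R}
R^2=S^2-4\Mf\Mr=D^2+2S-1.
\end{equation}
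The roots of \eqref{eq:char} are $G_+$ and $1/G_-$, where
\begin{equation}\label{eq:G}
G_+=\frac{S-R}{2\Mr},\qquad G_-=\frac{S-R}{2\Mf}
\end{equation}
are the \emph{asymmetric wave transfer functions} (AWTFs). The forward wave is $G_+^n$ and the backward wave is $G_-^{-n}$.

These are formulas (11) and (12) of \cite{MHS}, with $1/\Mr$ and $1/\Mf$ taken out of the radicals as in \cite[eq.~(8)]{FS}. The same $R$ occurs in both, since opposite signs would give $G_+G_-=1$ and make the two waves one and the same solution. In \cite{MHS} the sign of $R$ is fixed by properness, so that $R$ cancels $S$ at high frequencies. Our proof works for either sign.

\begin{defn}
An AWTF is \emph{asymptotically stable} if it is analytic and bounded in $\re s>0$.
\end{defn}

\subsection{An identity for the AWTFs}

\begin{lemma}\label{lem:id}
At every point of $\re s>0$, we have $G_\pm\ne1$ and
\begin{equation}\label{eq:cayley}
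\frac{1+G_\pm}{1-G_\pm}=R\pm D .
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
\frac{1-|G_+|^2}{|1-G_+|^2}+\frac{1-|G_-|^2}{|1-G_-|^2}=2\re R .
\end{equation}
\end{lemma}

\begin{proof}
For $z=G_+$, equation \eqref{eq:char} can be written as $G_+=(1-G_+)(\Mf-\Mr G_+)$. Hence $G_+\ne1$ and
\begin{equation}\label{eq:linear}
\frac{1+G_+}{1-G_+}=1+2\Mf-2\Mr G_+=R+D,
\end{equation}
where the last step uses $2\Mr G_+=S-R$. Exchanging $\Mf$ and $\Mr$ gives the claim for $G_-$. To obtain \eqref{eq:key}, add the two identities and take real parts.
\end{proof}

\section{Implications for the local string stability}

\begin{defn}[\cite{MHS}]
The system is \emph{locally string stable} if both AWTFs are asymptotically stable, $\|G_+\|_\infty\le1$ and $\|G_-\|_\infty\le1$. If not, it is \emph{locally string unstable}.
\end{defn}

We can now prove the main result. Its case $p=2$ comprises Theorems~2, 3 and~4 of \cite{MHS}.

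\begin{theorem}\label{thm:main}
Suppose that i) there are $p\ge2$ integrators, ii) the AWTFs are asymptotically stable, and iii) the positional coupling is asymmetric. Then $\|G_+\|_\infty>1$ or $\|G_-\|_\infty>1$. Thus the system is locally string unstable, on a path graph as well as on a generalized path graph.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, it suffices to find a point of $\re s>0$ where $\re R<0$. By \eqref{eq:gains} and \eqref{eq:R}, $(s^pR)^2\to(a-b)^2\ne0$ as $s\to0$. On a small half-disc $\{\re s>0,\ |s|<\rho\}$, the values of $s^pR$ therefore lie in two disjoint discs centred at $\pm(a-b)$. Since $R=S-2\Mr G_+$ is continuous and the half-disc is connected, they lie in only one of them. So $s^pR$ has a real limit $c\ne0$, and for $|\theta|<\pi/2$,
\begin{equation}\label{eq:rays}
\lim_{\varepsilon\downarrow0}\varepsilon^p\re R(\varepsilon e^{\jmath\theta})=c\cos p\theta .
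\end{equation}
The angles $\theta=0$ and $\theta=2\pi/(3p)\le\pi/3$ give the limits $c$ and $-c/2$. One of these is negative.
\end{proof}

\begin{rem*}
For positive gains, the computation in \cite{MHS} also tells which wave is amplified. This can be read off \eqref{eq:linear}. If $\|G_+\|_\infty\le1$, the left-hand side of \eqref{eq:linear} has a nonnegative real part, so $1+2\re\Mf+2|\Mr|\ge0$ in $\re s>0$. Put $s=\varepsilon e^{\jmath\theta}$, multiply by $\varepsilon^p$ and let $\varepsilon\downarrow0$ to get $a\cos p\theta+b\ge0$. Letting $\theta\uparrow\pi/p$ yields $b\ge a$. Hence $a>b>0$ implies $\|G_+\|_\infty>1$. By symmetry, $b>a>0$ implies $\|G_-\|_\infty>1$.
\end{rem*}

\section{Implications for the string stability}\label{sec:string}

Lemma~4 and Corollary~1 of \cite{MHS} carry the main theorem over to finite platoons. We show that this step also follows from \eqref{eq:key}, for gains of either sign and without assuming that the AWTFs are stable.

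As in \cite{MHS}, let a disturbance $\Delta_n$ be added to the front spacing error of agent $n$. The path-graph system becomes
\begin{equation}\label{eq:dist}
\Mr X_{n+1}-SX_n+\Mf X_{n-1}=-\Mf\Delta_n
\end{equation}
for $1\le n\le N$, with $X_0=0$ and $X_{N+1}=X_N$.

\begin{defn}
The path-graph system is \emph{string stable} if the norms $\|X_n/\Delta_m\|_\infty$, $n\ne m$, have a common bound that is independent of $N$.
\end{defn}

We use Montel's theorem \cite[Ch.~8]{SS}: a uniformly bounded sequence of analytic functions on an open set has a subsequence that converges locally uniformly to an analytic function.

\begin{theorem}\label{thm:string}
If $p\ge2$ and the positional coupling is asymmetric, then the path-graph system is not string stable.
\end{theorem}

\begin{proof}
Suppose that it is string stable. The function $s^{2p}(D^2+2S-1)$ is analytic and nonzero at the origin, so \eqref{eq:R} has an analytic solution $R$ without zeros on a small half-disc $H=\{\re s>0,\ |s|<\rho\}$. Define $G_\pm$ on $H$ by \eqref{eq:G}. The roots $G_+$ and $1/G_-$ of \eqref{eq:char} are then distinct and nonzero. The limit \eqref{eq:rays} holds as before, so the open sets $H_\pm=\{s\in H:\pm\re R>0\}$ are both nonempty.

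Let only $\Delta_1$ act. Solving \eqref{eq:dist} from the rear gives $X_n=y_{N-n}X_N$ for $1\le n\le N$ and $\Delta_1=y_NX_N$, where
\[
y_{-1}=y_0=1,\qquad \Mf y_{k+1}=Sy_k-\Mr y_{k-1}.
\]
At each point of $H$,
\begin{equation}\label{eq:y}
y_k=c_1G_+^{-k}+c_2G_-^k,
\end{equation}
and $c_1c_2\ne0$ because $y_{-1}=y_0=1$ and $G_\pm\ne1$. At a point with $|G_-|<1<|G_+|$, we would have $\Delta_1/X_N=y_N\to0$ as $N\to\infty$, contrary to string stability.

Let only $\Delta_N$ act. Solving \eqref{eq:dist} from the front gives $X_n=v_nX_1$ for $0\le n\le N$, where
\[
v_n=\frac{G_+^n-G_-^{-n}}{G_+-G_-^{-1}}.
\]
At a point with $|G_+|<1<|G_-|$, we would have $\Delta_N/X_1=(1+1/\Mf)v_N-v_{N-1}\to0$, again contrary to string stability.

The two terms on the left of \eqref{eq:key} thus never have strictly opposite signs in $H$. It follows that $|G_+G_-|<1$ on $H_+$ and $|G_+G_-|>1$ on $H_-$. By \eqref{eq:y}, the transfer functions $X_2/\Delta_1=y_{N-2}/y_N$ tend to $G_+^2$ on $H_+$ and to $G_-^{-2}$ on $H_-$. They are uniformly bounded, so a subsequence converges on $H$ to an analytic function. This function equals $G_+^2$ on $H_+$, and therefore on all of $H$. Hence $(G_+G_-)^2=1$ on $H_-$, which contradicts $|G_+G_-|>1$.
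\end{proof}

\section{Conclusions}

For identical agents with at least two integrators and constant spacing, the necessity of symmetric positional coupling follows from the identity \eqref{eq:cayley}. Local string stability confines the values of $R$ to a half-plane, whereas unequal positional gains make $R$ behave like $\pm(a-b)/s^p$ near the origin. Only the leading coefficients of $\Mf$ and $\Mr$ enter this argument, which is why it does not depend on the order of the agents or on the velocity coupling.

\end{document}
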